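# REMOVING THE LORA GAUGE OBSTRUCTION AT POLYLOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The factors of a Low-Rank Adaptation (LoRA) update cannot be chosen continuously as a function of the update. Recent work shows that even modulo the gauge symmetry, accurate proper recovery needs $\Omega(rd)$ continuous candidate rules, for even rank $r$ and even dimension $d\gg r$. We ask whether a different adapter of comparable cost can be recovered by a single rule, and we show that it can. We construct an explicit linear network with $O(rd\log^2 d)$ wires that computes every matrix of rank at most $r$ exactly, with weights that depend continuously on the matrix. For $r\le d/4$, the same guarantee costs $\Omega(d^2)$ wires with widened LoRA and $\Omega(d\sqrt{rd})$ with LoRA plus a sparse matrix of fixed support. We then give a second, probabilistic construction with the optimal number $O(rd)$ of parameters and $O((rd+d\log^4d)\log(d/\epsilon))$ wires. One run of gradient flow from zero, on a strongly convex objective, recovers every update of rank at most $r$ and operator norm at most one to nuclear-norm error $\epsilon$. The resulting weights are Lipschitz in the target, and for regression with isotropic inputs the objective is a population loss.

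## 1 INTRODUCTION

LoRA stores a $d\times d$ update as a product $W=BA$ with inner dimension $r$ (Hu et al., 2022). It is attractive because both storing the update and applying it to a vector cost $O(rd)$. The factors are determined only up to the gauge action $(B,A)\mapsto(Bg,g^{-1}A)$.

Anonymous (2027) showed that this symmetry obstructs stable recovery. They study continuous rules from population distributions to the quotient core $X_r$, the set of rank-$r$ partial isometries. For even $r<d$ and even $d$, they prove that accurate recovery of all targets takes at least $r(d-r)/4+r/2$ rules. Their rules are *proper*, meaning that every output lies in $X_r$, and they note that admitting rank-deficient outputs changes the problem.

Dropping properness does not rescue a procedure that has to return LoRA weights. Suppose a continuous rule is handed the target $W=vv^\top$ itself, with $|v|=1$, and returns factors of inner dimension $R$. The map $v\mapsto A(vv^\top)v$ is odd. If $R<d$, it vanishes somewhere by the Borsuk–Ulam theorem, and there the learned update sends $v$ to zero. So even for rank one, a single continuous rule needs full width.

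There are two obvious ways around this, and each gives up one of the advantages of LoRA. Storing $W$ densely is continuous, but costs $d^2$. Storing $O(rd)$ linear measurements of $W$ is continuous and compact, but a recovery problem must be solved before the update can be applied. This leaves the following question.

> *Is there an adapter, about as cheap to store and to apply as LoRA, whose weights can be chosen continuously over all rank-$r$ updates?*

A negative answer would make the obstruction a property of efficient low-rank adaptation in general. We show that the answer is positive.

**How to lower the rank without lowering the width.** The argument above applies to any network that sends its signal through a small set of nodes. A stable adapter must therefore compute a low-rank map while staying wide throughout. We do this in two ways. The first starts from a block-diagonal matrix and merges neighboring blocks, halving a bound on the rank in each round. The second takes a structured matrix with $r$ prominent singular values and raises it to a power, which suppresses the others. Neither adapter stores a basis of the row space or column space of $W$.

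### 1.1 Main results and contributions

We measure an adapter by its number of parameters and its number of *wires*, the edges of the linear network that applies it. Each wire carries a constant or a constant multiple of one parameter, so the model has no hidden decoding step.

**Exact recovery.** Theorem 5.1 gives an explicit adapter $M$ with $O(rd\log^2d)$ wires and a continuous map $\theta$ such that

$$M(\theta(W))=W\qquad\text{whenever }\operatorname{rank}W\le r.$$

No parity, norm or spectral-gap assumption is needed. If the target ranges over a compact set and is determined by its population law, and the space of laws is metrizable, then one continuous rule recovers every target (Proposition 3.3).

**Convex recovery with the optimal number of parameters.** Theorem 6.2 uses the adapter

$$M(\theta)=\big(Y(\theta)Y(\theta)^\top\big)^{(k-1)/2}\,Y(\theta),\qquad k=O(\log(d/\epsilon)),$$

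where $Y$ is linear in $O(rd)$ parameters and has $O(rd+d\log^4d)$ wires. The rule is gradient flow on a strongly convex objective, started at zero and run for time $O((r/\epsilon)\log(d/\epsilon))$. For every $W$ of operator norm at most one, its nuclear-norm error is at most $\epsilon$ plus six times the error of the best rank-$r$ approximation.

**Lower bounds.** Theorem 7.1 constrains every adapter that has a continuous rule on $X_r$ with operator-norm error below one. For $r\le d/4$, the results compare as follows.

| Adapter with one continuous rule | Parameters | Wires |
|---|---|---|
| LoRA of any width | $\Omega(d^2)$ | $\Omega(d^2)$ |
| LoRA plus a sparse matrix of fixed support | $\Omega(d\sqrt{rd})$ | $\Omega(d\sqrt{rd})$ |
| Any adapter | $\Omega(rd)$ | $\Omega(rd)$ |
| Theorem 5.1 (exact) | $O(rd\log^2d)$ | $O(rd\log^2d)$ |
| Theorem 6.2 (error $\epsilon$, norm at most one) | $O(rd)$ | $O((rd+d\log^4d)\log(d/\epsilon))$ |

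These results concern the $GL_r$ symmetry. They apply inside each labeled attention head, but they do not remove the symmetry that permutes heads. The bounds are asymptotic, and we make no claim about practical speed.

## 2 Brief Related Work and Comparisons

**Continuous parameter selection.** The closest work is Anonymous (2027), from which we take the recovery model and the use of bundles over Grassmannians. Our results are consistent with theirs, since our outputs can leave $X_r$ on distributions that come from no target. Lower bounds on parameter counts under continuous selection go back to DeVore et al. (1989), and Yarotsky (2024) applies the same method to gradient flow. Dym et al. (2024) show that continuous canonicalization is often impossible and replace it by weighted averaging over frames. For LoRA, averaging local factorizations only produces a wider LoRA, which has quadratic cost. We know of no earlier exact continuous selection for rank-one matrices with $o(d^2)$ wires.

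**Structured adapters.** FourierFT trains a sparse matrix in a Fourier basis (Gao et al., 2024), and the factor $Y$ of our second adapter has a similar form. RoSA adds a sparse matrix to LoRA (Nikdan et al., 2024). Products of butterfly matrices can express any matrix that has a small shallow circuit (Dao et al., 2020), but that statement concerns one matrix at a time. Li et al. (2026) compare adapters through smooth maps between their parameter spaces. Theorem 5.1 gives a continuous map of this kind out of LoRA that depends only on the product $BA$.

**Low-rank recovery.** It is known that $O(rd)$ random measurements determine all rank-$r$ matrices stably (Candès & Plan, 2011; Kueng et al., 2017). Krahmer & Rauhut (2014) survey structured measurements. We need an additional property: every linear combination of the measurement matrices must be cheap to apply *to a vector*. Writing the recovered matrix as a spectral function of a dual variable comes from singular value thresholding (Cai et al., 2010; Lai & Yin, 2013). We replace the threshold by a monomial, so that the decoder is itself a small linear network. Our objective is a matrix version of the matching loss of Auer et al. (1995).

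## 3 Adapter and Recovery Preliminaries

Throughout, $d\ge2$, $1\le r\le d$, and implied constants are absolute. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $\mathcal M_{\le r}$ and $\mathcal M_r^\circ$ be the real $d\times d$ matrices of rank at most $r$ and exactly $r$. The core $X_r\subset\mathcal M^\circ_r$ consists of those whose nonzero singular values all equal one.

If $f:[0,\infty)\to\mathbb R$ is continuous and $f(0)=0$, then $f(W)$ denotes the matrix obtained by applying $f$ to the singular values of $W$. It is jointly continuous in $W$ and $f$, with locally uniform convergence for $f$.

**Definition 3.1.** An *adapter* with $m$ parameters is a finite directed acyclic multigraph with $d$ inputs and $d$ outputs. Each edge, or *wire*, has a weight $a$ or $a\theta_i$, where $a\in\mathbb R$ is fixed and $\theta\in\mathbb R^m$. Every non-input node computes the weighted sum of its predecessors. We write $M(\theta)$ for the resulting $d\times d$ matrix.

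A forward or backward pass takes a constant number of operations per wire. LoRA of width $R$ has $2Rd$ wires. Sums and products of adapters are adapters, and reversing all wires transposes the matrix.

**Definition 3.2.** A *stable rule* on a set $X$ of matrices is a continuous map $\theta:X\to\mathbb R^m$. It is *exact* if $M(\theta(W))=W$ for all $W\in X$.

The next statement connects this definition to recovery from population distributions. Its hypotheses on $G$ are those of Proposition C.1 of Anonymous (2027).

**Proposition 3.3.** *Suppose $M$ has an exact stable rule on $\mathcal M_{\le r}$. Let $X\subset\mathcal M_{\le r}$ be compact, and let $G:X\to\mathcal P(\mathcal Z)$ be a continuous injection into a metrizable space of probability distributions. Then there is a continuous map $\widehat\theta:\mathcal P(\mathcal Z)\to\mathbb R^m$ with $M(\widehat\theta(G(W)))=W$ for all $W\in X$. Moreover, $M(\widehat\theta(\mu))$ has rank at most $r$ for every $\mu$.*

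All proofs are in Appendix B.

## 4 Continuous Interpolation by Fourier Band Layers

Our basic component is a cheap layer that can imitate any matrix on any low-dimensional subspace.

**Definition 4.1.** Let $n$ be a power of two and let $s\ge1$. If $s\ge n$, an *$(n,s)$-layer* is an arbitrary real $n\times n$ matrix. Otherwise, put $\omega=e^{\pi\mathrm i/n}$ and $F=(\omega^{aj})_{0\le a<2n,\;0\le j<n}$. An $(n,s)$-layer is then a matrix

$$Y=\operatorname{Re}(F^*\Theta F),$$

where $\Theta\in\mathbb C^{2n\times 2n}$ is supported on the entries $(a,\,a+l\bmod 2n)$ with $0\le l<s$. The parameters are the real and imaginary parts of these entries.

A layer is linear in its parameters. By the fast Fourier transform, it has $O(n(s+\log 2n))$ wires.

**Lemma 4.2.** *If $U,V\in\mathbb R^{n\times j}$ and $\operatorname{rank}V=j\le s$, then some $(n,s)$-layer satisfies $YV=U$.*

Linear spaces with this property are called $s$-transitive (Davidson et al., 2008). Lemma 4.2 is a Fourier form of the diagonal constructions of Roth (1991) and Forbes & Shpilka (2012). Because the condition $YV=U$ is affine in the parameters, local solutions can be averaged.

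**Lemma 4.3.** *Let $K$ be a metric space and let $C,C':K\to\mathbb R^{n\times n}$. Suppose that every point has a neighborhood on which $C=V\Gamma$ and $C'=U\Gamma$, where $U,V$ are continuous families of $n\times j$ matrices, $\Gamma$ is a family of $j\times n$ matrices, and $\operatorname{rank}V=j\le s$. Then there are $(n,s)$-layers $Y(t)$, with parameters continuous on $K$, such that $YC=C'$.*

A layer is controlled on only $s$ directions. The main step is to arrange a product of layers so that no signal ever reaches an uncontrolled direction.

**Theorem 4.4** (Rank filter). *There is an explicit adapter $M$ with $O(d(r+\log d)\log(2d/r))$ wires that has the following property. Let $K$ be a metric space and let $Q,Z:K\to\mathbb R^{d\times d}$ be continuous. Suppose that each $Q(t)$ is positive semidefinite of rank at most $r$, and that $Z(t)$ vanishes on the eigenvectors of $Q(t)$ with eigenvalue below $1/4$. Then $Z=M\circ\theta$ for a continuous map $\theta$ on $K$.*

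*The map $M$ is homogeneous of some degree $J\ge1$ in its parameters.*

## 5 An Exact Adapter for All Low-Rank Updates

On $\mathcal M_r^\circ$, Theorem 4.4 applies directly, with $Q$ the projection onto the row space. This projection is discontinuous where the rank drops. To cover those points, we split $W$ continuously into a part to which the filter applies and two parts of half the rank, and then recurse.

**Theorem 5.1** (Exact recovery). *For all $1\le r\le d$, there is an explicit adapter with $O(rd\log^2d)$ wires that has an exact stable rule on $\mathcal M_{\le r}$. For an exact stable rule on $\mathcal M_r^\circ$, $O(d(r+\log d)\log(2d/r))$ wires suffice.*

Thus $M$ has a global continuous section over the whole determinantal variety. By contrast, the map $(B,A)\mapsto BA$ has none even over the rank-one matrices, at any width below $d$.

**Remark 5.2.** Theorem 5.1 gives no modulus of continuity, and its rule is not a training procedure. The next construction provides both, at the price of an error $\epsilon$.

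## 6 A Convex Adapter with $O(rd)$ Parameters

### 6.1 A linear space of fast matrices

**Proposition 6.1.** *For every integer $s\ge1$ there is a linear map $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^m$ with $m=O(sd)$ such that:*

(i) *$\|H\|_F\le|\mathcal AH|+\|H\|_*/\sqrt s$ for every $H$;*

(ii) *the norm of $\mathcal A$, from Frobenius norm to Euclidean norm, satisfies $\|\mathcal A\|=O(d)$;*

(iii) *the adjoint $\theta\mapsto\mathcal A^*\theta$ is an adapter with $O(sd+d\log^4d)$ wires.*

Part (i) is a quantitative spherical section property (Dvijotham & Fazel, 2010). We obtain it together with (iii) by taking $\mathcal A^*\theta=E^\top\Xi(\theta)E$. Here $\Xi(\theta)$ is sparse, and $E$ is a fixed fast transform that spreads every vector over a constant fraction of its coordinates.

### 6.2 The power adapter and its objective

Fix $0<\epsilon\le1$ and take $\mathcal A$ from Proposition 6.1 with $s=64r$. Let $k$ be the least odd integer with $d2^{-k}\le\epsilon/4$, and let $\lambda=\epsilon/(16r)$. Write $Y^{[a]}$ for the matrix obtained by raising the singular values of $Y$ to the power $a$. The *power adapter* is

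$$M(\theta)=Y^{[k]}=(YY^\top)^{(k-1)/2}Y,\qquad Y=\mathcal A^*\theta .$$

The function $\Phi(Y)=\frac1{k+1}\sum_i\sigma_i(Y)^{k+1}$ is a convex polynomial with gradient $Y^{[k]}$. Hence

$$\mathcal L_W(\theta)=\Phi(\mathcal A^*\theta)-\langle\mathcal A^*\theta,W\rangle+\tfrac\lambda2|\theta|^2$$

is $\lambda$-strongly convex. Let $\theta_T(W)$ be the solution at time $T$ of its gradient flow

$$\dot\theta=-\mathcal A\big(M(\theta)-W\big)-\lambda\theta,\qquad\theta_0=0.\tag{1}$$

**Theorem 6.2** (Convex recovery). *The power adapter has $O(rd)$ parameters and $O((rd+d\log^4d)\log(d/\epsilon))$ wires. There is a time $T_0=O((r/\epsilon)\log(d/\epsilon))$ such that, for all $T\ge T_0$ and all $W$ with $\|W\|\le1$,*

$$\|M(\theta_T(W))-W\|_*\le\epsilon+6\sum_{i>r}\sigma_i(W).$$

*For every $T$, the rule $W\mapsto\theta_T(W)$ is $O(rd/\epsilon)$-Lipschitz on all of $(\mathbb R^{d\times d},\|\cdot\|_F)$.*

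**Remark 6.3.** Suppose the data satisfy $\mathbb E\,xx^\top=I$ and $\mathbb E\,yx^\top=W$. Then

$$\mathcal L_W(\theta)=\mathbb E\,\Big\langle Yx,\ \tfrac1{k+1}M(\theta)x-y\Big\rangle+\tfrac\lambda2|\theta|^2 .$$

So (1) is gradient flow on a population loss with weight decay. This loss is not the squared error. Its value and gradient on one example cost a constant number of operations per wire.

**Remark 6.4.** Some nonlinearity in the parameters is necessary. A uniformly random $W\in X_r$ is isotropic, so its projection onto an $m$-dimensional space of matrices has mean squared norm $rm/d^2$. An adapter that is linear in $\theta$ therefore needs $m\ge3d^2/4$ to reach Frobenius error $\sqrt r/2$ on $X_r$.

## 7 Lower Bounds for Stable Adapters

The following theorem limits what a bottleneck of width $R$ can do, even with the help of $q$ further parameters.

**Theorem 7.1.** *Let $r\le n\le d/2$ and $0\le R\le n-r$, and let $I,O\subset\{1,\dots,d\}$ have size $n$. Suppose that $\widehat W:X_r\to\mathbb R^{d\times d}$ satisfies $\|\widehat W(W)-W\|<1$ for all $W$, and that its $O\times I$ block has the form*

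$$\widehat W(W)_{O,I}=B(W)A(W)+N(\varphi(W)).$$

*If $A:X_r\to\mathbb R^{R\times n}$ and $\varphi:X_r\to\mathbb R^q$ are continuous, then $q\ge r(n-R)$. The maps $B$ and $N$ may be arbitrary.*

**Corollary 7.2.** *Let $r\le d/4$, and suppose an adapter has a stable rule on $X_r$ with operator-norm error below one.*

(i) *It has at least $r\lfloor d/2\rfloor$ parameters and at least $r\lfloor d/2\rfloor$ wires.*

(ii) *If it is LoRA of some width, it has at least $d^2/2$ wires.*

(iii) *If it is LoRA plus a matrix with fixed support, it has at least $\frac12d\sqrt{rd}$ wires.*

(iv) *For $r\le n\le d/2$, any $n$ inputs and any $n$ outputs are joined by $n-r+1$ vertex-disjoint paths.*

For $r=1$, part (iv) says that the adapter contains a superconcentrator on $\lfloor d/2\rfloor$ inputs and outputs. Superconcentrators of bounded depth have superlinear size (Dolev et al., 1983). At rank one and bounded depth, an unbounded overhead over LoRA is therefore unavoidable.

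## 8 Conclusion

Continuous recovery of low-rank updates has quadratic cost in the LoRA factorization, and only polylogarithmic overhead in a suitably wired network. The construction also carries over to finite samples and to labeled attention heads.

**Corollary 8.1.** *Let $M$ be the adapter for $\mathcal M_{\le r}$ from Theorem 5.1.*

(i) *Suppose we observe $n\ge d$ independent pairs $(x,Wx+\varsigma z)$, where $x,z$ are independent standard Gaussian vectors, $\varsigma\ge0$, $W\in\mathcal M_{\le r}$ and $\|W\|\le1$. One continuous function of the sample returns $\widehat\theta$ with $\|M(\widehat\theta)-W\|_F=O((1+\varsigma)\sqrt{rd/n})$, with probability at least $1-2e^{-d}$.*

(ii) *The query-key and value-output products of $h$ labeled attention heads of dimension at most $r$ are computed exactly by adapters with $O(hrd\log^2d)$ wires in total, whose weights are continuous in those products.*

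The count in (ii) covers the linear maps applied to each token. The attention scores become inner products in dimension $d$ instead of $r$.

The power adapter also has a stable merging operation. The map $b(\theta)=\mathcal AM(\theta)+\lambda\theta$ is the gradient of a smooth strongly convex function, so it is a homeomorphism of $\mathbb R^m$. It sends the minimizer of $\mathcal L_W$ to $\mathcal AW$. Averaging the minimizers for several targets in the coordinates $b$ therefore gives exactly the minimizer for the averaged target.

We leave open whether exact recovery is possible with $O(rd)$ wires, whether near-linear cost is possible at bounded depth, and whether head permutations can be removed as cheaply.

## REFERENCES

Anonymous. Gauge symmetries impose limits on global parameter recovery for LoRA and attention. Under review at *ICLR*, 2027.

P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. *NeurIPS*, 1995.

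A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44, 2016.

J.-F. Cai, E. Candès, and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optimization*, 20, 2010.

E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Information Theory*, 57, 2011.

T. Dao et al. Kaleidoscope: An efficient, learnable representation for all structured linear maps. *ICLR*, 2020.

K. Davidson, L. Marcoux, and H. Radjavi. Transitive spaces of operators. *Integral Equations and Operator Theory*, 61, 2008.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.

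K. Dvijotham and M. Fazel. A nullspace analysis of the nuclear norm heuristic for rank minimization. *ICASSP*, 2010.

N. Dym, H. Lawrence, and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

M. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. *STOC*, 2012.

Z. Gao et al. Parameter-efficient fine-tuning with discrete Fourier transform. *ICML*, 2024.

E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

P. Indyk and S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products. *RANDOM*, 2010.

F. Krahmer and H. Rauhut. Structured random measurements in signal processing. arXiv:1401.1106, 2014.

R. Kueng, H. Rauhut, and U. Terstiege. Low rank matrix recovery from rank one measurements. *Applied and Computational Harmonic Analysis*, 42, 2017.

M.-J. Lai and W. Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. *SIAM J. Imaging Sciences*, 6, 2013.

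M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

X. Li, Z. Sha, C. Yang, and D. Shi. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728, 2026.

Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Information Theory*, 56, 2010.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 62, 2015.

M. Nikdan, S. Tabesh, E. Crnčević, and D. Alistarh. RoSA: Accurate parameter-efficient fine-tuning via robust adaptation. *ICML*, 2024.

R. Roth. Maximum-rank array codes and their application to crisscross error correction. *IEEE Trans. Information Theory*, 37, 1991.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61, 2008.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

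D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. arXiv:2402.17089, 2024.

# A Extended preliminaries

Let $\chi_\eta$ be the continuous function that is $0$ on $[0,\eta]$, is $1$ on $[2\eta,\infty)$, and is linear in between. The rest of this section is needed only for Proposition 6.1. We use two published estimates.

**Fact A.1.** *There is a constant $c\in(0,1]$ with the following property. If $N\ge16d$ is a power of two, then some $d$ rows of the orthogonal $N\times N$ Walsh–Hadamard matrix form a matrix $H_0$ with $|H_0z|\le|z|/2$ for every $z$ that has at most $cN/\log^4N$ nonzero entries.*

This follows from the restricted isometry theorem of Rudelson & Vershynin (2008, §3). Keep each row with probability $1/8$. With positive probability, at least $d$ rows remain and the squared norm of each such $z$ is multiplied by at most $2\cdot\frac18$. Then discard the surplus rows. For bounded $N$, the statement is vacuous once $c$ is small. We use it to spread vectors, as Lyubarskii & Vershynin (2010) do.

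**Fact A.2** (Bandeira & van Handel, 2016, Theorem 3.1). *If an $n\times n'$ matrix with $n'\le n$ has independent entries $N(0,b_{ij}^2)$, then its expected operator norm is at most a constant times*

$$\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log n}.$$

Call a random vector or matrix *$p$-sparse Gaussian* if its entries are independent copies of $p^{-1/2}\delta g$, where $\delta$ is Bernoulli with mean $p$ and $g$ is an independent standard Gaussian.

**Lemma A.3.** *Let $z'$ be obtained from $z$ by setting some entries to zero, with $|z'|\ge a>0$ and $\|z'\|_\infty\le b$. If $\xi$ is $p$-sparse Gaussian and $p\ge\min(1,8b^2/a^2)$, then $\Pr(|\langle\xi,z\rangle|\ge a/4)\ge1/3$.*

*Proof.* Given the Bernoulli variables, $\langle\xi,z\rangle$ is a centered Gaussian with variance at least $v=p^{-1}\sum_i\delta_iz_i'^2$. We have $\mathbb Ev=|z'|^2$ and $\operatorname{Var}v\le(1-p)p^{-1}b^2|z'|^2\le|z'|^4/8$. By Chebyshev's inequality, $v\ge a^2/2$ with probability at least $1/2$. Finally, $\Pr(|g|\ge\sqrt2/4)>2/3$. □

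**Lemma A.4.** *Let $\Xi_1,\dots,\Xi_m$ be independent $p$-sparse Gaussian $n\times n'$ matrices, where $n\ge\max(3,n')$ and $mnp\ge\log^2n$. Then $\mathbb E\|\sum_t\Xi_t\|=O(\sqrt{mn})$.*

*Proof.* Given the Bernoulli variables, Fact A.2 applies with $b_{ij}^2=c_{ij}/p$, where $c_{ij}\sim\mathrm{Bin}(m,p)$. A binomial variable $B$ with mean at most $\mu$ satisfies $\mathbb Ee^B\le e^{2\mu}$. Hence the maximum of $q$ such variables has mean at most $2\mu+\log q$. The squares of the first two terms in Fact A.2 therefore have mean at most $(2mnp+\log n)/p$. The square of the third has mean at most $(2mp+2\log n)(\log n)/p$. All of these are $O(mn)$. □

The last lemma is a form of the small-ball method of Mendelson (2015).

**Lemma A.5.** *Let $a_1,\dots,a_m$ be independent copies of a symmetric random vector, let $\mathcal T$ be a bounded set, and let $\tau>0$. Suppose that $\Pr(|\langle a_1,x\rangle|\ge2\tau)\ge1/3$ for all $x\in\mathcal T$, and that*

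$$w:=\mathbb E\sup_{x\in\mathcal T}\Big|\Big\langle\sum_ta_t,x\Big\rangle\Big|\le\frac{\tau m}{100}.$$

*Then, with probability at least $3/4$, every $x\in\mathcal T$ has $|\langle a_t,x\rangle|\ge\tau$ for at least $m/6$ indices $t$.*

*Proof.* The number of such indices is at least $f(x)=\sum_t\chi_\tau(|\langle a_t,x\rangle|)$, and $\mathbb Ef(x)\ge m/3$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) give $\mathbb E\sup_{\mathcal T}|f-\mathbb Ef|\le4w/\tau\le m/25$. Now apply Markov's inequality. □

# B Proofs

### B.1 Population recovery

*Proof of Proposition 3.3.* The map $G$ is a homeomorphism onto a closed subset of $\mathcal P(\mathcal Z)$. By Tietze's theorem, $G^{-1}$ extends to a continuous map $\widehat W:\mathcal P(\mathcal Z)\to\mathbb R^{d\times d}$. Let $\rho$ replace the singular values $\sigma_i$ of a matrix by $(\sigma_i-\sigma_{r+1})_+$, with $\sigma_{d+1}=0$. This is a continuous retraction onto $\mathcal M_{\le r}$. Take $\widehat\theta=\theta\circ\rho\circ\widehat W$. □

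### B.2 The exact adapter

*Proof of Lemma 4.2.* We may assume $s<n$. The entries of $F^*\Theta F$ are

$$(F^*\Theta F)_{ij}=\sum_{l<s}c_l(j-i)\,\omega^{lj},\qquad c_l(e)=\sum_a\Theta_{a,a+l}\,\omega^{ae}.$$

By Fourier inversion, the $c_l$ are arbitrary functions on $\mathbb Z/2n$. Distinct diagonals $e=j-i$ have distinct residues modulo $2n$.

Suppose a complex matrix $X\ne0$ satisfies $\sum_{i,j}X_{ij}(F^*\Theta F)_{ij}=0$ for all $\Theta$. Then $\sum_jX_{j-e,j}\,\omega^{lj}=0$ for every $e$ and every $l<s$. By the Vandermonde determinant, each nonzero diagonal of $X$ has more than $s$ nonzero entries. Take the nonzero diagonal with the largest $e$. The rows and columns through its nonzero entries form a triangular submatrix with nonzero diagonal. Thus $\operatorname{rank}X>s$.

If the complex linear map $\Theta\mapsto F^*\Theta FV$ were not onto, some $U_0\ne0$ would annihilate its image. Then $X=U_0V^\top$ would be a nonzero matrix as above with rank at most $s$, which is impossible. So $F^*\Theta FV=U$ has a solution, and we take real parts. □

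*Proof of Lemma 4.3.* On one of the given neighborhoods, the linear map $\theta\mapsto Y(\theta)V(t)$ is onto by Lemma 4.2, and it is continuous in $t$. Its pseudoinverse is therefore continuous in $t$. Applying the pseudoinverse to $U(t)$ gives continuous parameters with $YV=U$, and hence with $YC=C'$. The last equation is affine in $\theta$ and does not involve the local choices. A partition of unity combines the local solutions into a global one. □

*Proof of Theorem 4.4.* After padding with zeros, we may assume that $d$ is a power of two. Let $D\ge1$ be least with $d/2^D\le r$. For $0\le\ell\le D$, split the coordinates into $2^\ell$ consecutive *level-$\ell$ blocks* of equal size.

**Step 1: The architecture.** Let $Y_\ell$ be block diagonal, with a $(d/2^\ell,2r)$-layer on each level-$\ell$ block. Let $Y_*$ be a $(d,r)$-layer. All these layers have separate parameters. Put

$$M=Y_0Y_1\cdots Y_D\,Y_*^\top .$$

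Each factor has $O(d(r+\log d))$ wires, and $M$ is homogeneous of degree $J=D+2$.

**Step 2: Soft projections.** Let $\eta=1/(128dD^2)$. Define the continuous families of symmetric contractions

$$\Pi_0=\chi_{1/8}(Q),\qquad\Pi_\ell=\bigoplus_{I\text{ of level }\ell}\chi_\eta(Q_{I,I})\quad(1\le\ell\le D).$$

The hypothesis on $Z$ gives $Z\Pi_0=Z$.

Fix $t_0\in K$ and a block $I$. Choose a threshold in $(0,\eta)$ that is not an eigenvalue of $Q_{I,I}(t_0)$. Near $t_0$, the spectral subspace of $Q_{I,I}$ above this threshold has constant dimension and a continuous orthonormal frame. It contains the range of $\chi_\eta(Q_{I,I})$, and its dimension is at most $\operatorname{rank}Q\le r$.

**Step 3: Merging blocks.** Let $\ell<D$ and let $I$ be a level-$\ell$ block. Apply Step 2 to the two halves of $I$. It shows that $C=(\Pi_{\ell+1})_{I,I}$ is locally of the form $V\Gamma$, where $V$ is a continuous frame with at most $2r$ columns. For any continuous family $Z'$, Lemma 4.3 with $U=Z'V$ gives layers with $YC=Z'C$. We can therefore choose continuous parameters so that

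$$Y_0\Pi_1=Z\Pi_1,\qquad Y_\ell\Pi_{\ell+1}=\Pi_\ell\Pi_{\ell+1}\quad(1\le\ell<D).$$

The blocks of $Y_D$ are unrestricted, so we set $Y_D=\Pi_D$. Downward induction gives $Y_\ell\cdots Y_D=\Pi_\ell\cdots\Pi_D$ for $\ell\ge1$. Hence

$$Y_0\cdots Y_D=Z\Lambda,\qquad\Lambda:=\Pi_1\cdots\Pi_D .$$

**Step 4: The cutoffs lose no relevant direction.** For $\ell\ge1$, the matrix $\Pi_\ell$ is block diagonal. Since $(1-\chi_\eta(u))^2u\le2\eta$ for all $u\ge0$,

$$\|(\mathrm{Id}-\Pi_\ell)Q^{1/2}\|_F^2=\sum_I\operatorname{tr}\big((\mathrm{Id}-\chi_\eta(Q_{I,I}))^2Q_{I,I}\big)\le2\eta d .$$

Let $v$ lie in the spectral subspace of $Q$ above $1/16$. Then $v=Q^{1/2}v'$ with $|v'|\le4|v|$, so $|v-\Pi_\ell v|\le4\sqrt{2\eta d}\,|v|=|v|/(2D)$. The $\Pi_\ell$ are contractions, so telescoping gives $|v-\Lambda^\top v|\le|v|/2$. Thus $\Lambda^\top$ is injective on this subspace.

**Step 5: Exact correction.** Fix $t_0$ and choose a threshold in $(1/16,1/8)$ that is not an eigenvalue of $Q(t_0)$. Near $t_0$, let $V$ be a continuous orthonormal frame of the spectral subspace above it. Then $\Pi_0=V\Gamma$ and $\Lambda^\top\Pi_0=(\Lambda^\top V)\Gamma$, with $\Gamma=V^\top\Pi_0$. By Step 4, $\Lambda^\top V$ has full column rank, and it has at most $r$ columns. Lemma 4.3 gives continuous parameters with $Y_*\Lambda^\top\Pi_0=\Pi_0$. Transposing this identity, we obtain

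$$M=Z\Lambda Y_*^\top=Z\Pi_0\Lambda Y_*^\top=Z\Pi_0=Z.\qquad\square$$

*Proof of Theorem 5.1.* On $\mathcal M_r^\circ$, the projection $Q$ onto the row space is continuous. Theorem 4.4 with $Z=W$ proves the second claim.

For $\mathcal M_{\le r}$ we use induction on $r$, starting from the zero adapter at $r=0$. Let $\sigma=\sigma_{\lceil r/2\rceil}(W)$ and $g(u)=(2u-1)_+$. Let $W_1$ be obtained from $W$ by applying $u\mapsto(u-\sigma)_+$ to its singular values. If $\sigma>0$, let $C$ be obtained by applying $u\mapsto\min(u/\sigma,1)$, and put

$$W_0=\sigma g(C),\qquad W_2=\sigma\,(C-g(C)).$$

If $\sigma=0$, put $W_0=W_2=0$. In both cases $W=W_0+W_1+W_2$. All three terms are continuous in $W$, including where $\sigma=0$, because $\|W_0\|,\|W_2\|\le\sigma$.

The matrix $W_1$ has rank at most $\lceil r/2\rceil-1\le\lfloor r/2\rfloor$. The first $\lceil r/2\rceil$ singular values of $C$ equal $1$, and $g(1)=1$, so $W_2$ also has rank at most $\lfloor r/2\rfloor$. Two copies of the adapter for rank $\lfloor r/2\rfloor$ therefore compute $W_1$ and $W_2$ with continuous weights.

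For $W_0$, apply Theorem 4.4 on the compact set $K=\{C\in\mathcal M_{\le r}:\|C\|\le1\}$, with $Q=C^\top C$ and $Z=g(C)$. The resulting rule $\theta$ is bounded. By homogeneity, the parameters $\sigma^{1/J}\theta(C)$ compute $W_0$, and they extend continuously by zero to $\sigma=0$.

The adapter is the sum of these three. At depth $j\le\log_2r$, the recursion uses $2^j$ filters of rank $\lfloor r/2^j\rfloor$. The total number of wires is

$$O\Big(\sum_{j\le\log_2r}2^j\,d\,\big(r2^{-j}+\log d\big)\log d\Big)=O(rd\log^2d).\qquad\square$$

### B.3 The power adapter

*Proof of Proposition 6.1.*

**Step 1: A fast transform that spreads vectors.** Let $N$ be the least power of two with $N\ge16d$. Take $H_0$ from Fact A.1 and put $\nu=cN/\log^4N$. For a unit vector $x\in\mathbb R^d$, the vector $z=H_0^\top x$ is also a unit vector. Write $z=z'+z''$, where $z''$ contains the entries of magnitude above $\nu^{-1/2}$. There are at most $\nu$ of these, so $|z''|^2=\langle H_0z'',x\rangle\le|z''|/2$. Hence $|z'|\ge1/2$ and $\|z'\|_\infty\le\nu^{-1/2}$.

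Let $n=C_1N$ for a large integer constant $C_1$. Let $S$ be a $p_1$-sparse Gaussian $n\times N$ matrix, with $p_1=\min(1,32/\nu)$. We apply Lemma A.5 to the rows of $SH_0^\top$, with $\mathcal T$ the unit sphere and $\tau=1/16$. The small-ball hypothesis holds by Lemma A.3. The rows are centered with identity covariance, so $w\le\sqrt{nd}\le\tau n/100$. With probability at least $3/4$, it follows that $\|SH_0^\top x\|_1\ge n|x|/96$ for all $x$.

We have $np_1\ge\log^2n$. By Lemma A.4 and Markov's inequality, $\|S\|=O(\sqrt n)$ with probability at least $3/4$. With probability at least $3/4$, $S$ has at most $4nNp_1=O(d\log^4d)$ nonzero entries. Fix $S$ with all three properties. Rescaling $SH_0^\top$ gives $E\in\mathbb R^{n\times d}$ such that

$$\|E\|\le1,\qquad\|Ex\|_1\ge\kappa\sqrt n\,|x|\quad\text{for all }x,$$

where $\kappa>0$ is absolute. By the fast Walsh–Hadamard transform, $E$ has $O(d\log^4d)$ wires.

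**Step 2: Spreading matrices.** This step is the tensor product argument used by Indyk & Szarek (2010). Let $\|H\|_F=1$ and $Z=EHE^\top$, so that $\|Z\|_F\le1$. Apply Step 1 to the rows of $EH$, then Minkowski's inequality, and then Step 1 to the columns of $H$:

$$\sum_{i,j}|Z_{ij}|\ge\kappa\sqrt n\sum_i|(EH)_{i,:}|\ge\kappa\sqrt n\Big(\sum_j\|EH_{:,j}\|_1^2\Big)^{1/2}\ge\kappa^2n .$$

The entries of magnitude above $b=2/(\kappa^2n)$ contribute at most $1/b=\kappa^2n/2$ to the left side. By Cauchy–Schwarz, the remaining entries have Euclidean norm at least $a=\kappa^2/2$.

**Step 3: Sampling.** Let $m=C_2sn$ for a large integer constant $C_2$, and let

$$p_2=\min\Big(1,\ \frac{128\kappa^{-8}+(\log^2n)/s}{n^2}\Big).$$

Take independent $p_2$-sparse Gaussian $n\times n$ matrices $\Xi_1,\dots,\Xi_m$, and put $a_t=E^\top\Xi_tE$. Let $\mathcal T=\{H:\|H\|_F=1,\ \|H\|_*\le\sqrt s\}$ and $\tau=\kappa^2/16$. Since $\langle a_t,H\rangle=\langle\Xi_t,EHE^\top\rangle$, Step 2 and Lemma A.3 give the small-ball hypothesis of Lemma A.5. Since $mnp_2\ge\log^2n$, Lemma A.4 gives

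$$w\le\sqrt s\ \mathbb E\Big\|\sum_t\Xi_t\Big\|=O(\sqrt{smn})=O(m/\sqrt{C_2}).$$

So Lemma A.5 applies when $C_2$ is large. Define $(\mathcal AH)_t=\sqrt{6/(\tau^2m)}\,\langle a_t,H\rangle$. With probability at least $3/4$, we have $|\mathcal AH|\ge1$ on $\mathcal T$. This proves (i) when $\|H\|_*\le\sqrt s\|H\|_F$, and (i) is trivial otherwise.

Next, $\|\mathcal A\|^2\le\frac6{\tau^2m}\sum_t\|\Xi_t\|_F^2$, and the right side has mean $O(n^2)$. The total number of nonzero entries of the $\Xi_t$ has mean $mn^2p_2=O(sn+n\log^2n)$. Each of these quantities is at most four times its mean with probability at least $3/4$. Fix an outcome for which all three events of this step hold. Then (ii) holds. Finally, $\mathcal A^*\theta$ is a constant multiple of $E^\top(\sum_t\theta_t\Xi_t)E$. Using one wire for each nonzero entry of each $\Xi_t$ gives (iii). □

*Proof of Theorem 6.2.* The adapter is a product of $k$ copies of $Y$ or $Y^\top$ with shared parameters. The size bounds follow from Proposition 6.1.

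**Step 1: A test matrix.** Let $\theta^\star$ minimize $\mathcal L_W$. Put $Y=\mathcal A^*\theta^\star$ and $H=Y^{[k]}-W$. Stationarity gives $\mathcal AH=-\lambda\theta^\star$, so

$$\langle H,Y\rangle=-|\mathcal AH|^2/\lambda .\tag{2}$$

Let $W_r$ be a truncation of the singular value decomposition of $W$ to its first $r$ terms, and let $\beta=\|W-W_r\|_*$. Let $P$ and $P'$ project onto the column and row spaces of $W_r$. Put $H_\perp=(\mathrm{Id}-P)H(\mathrm{Id}-P')$, and let $S$ be obtained from $H_\perp$ by replacing its nonzero singular values by $1$. Define

$$Y_0=W_r^{[1/k]},\qquad Y'=Y_0+S/2 .$$

The two summands of $Y'$ have orthogonal row spaces and orthogonal column spaces. Hence

$$\Phi(Y')\le\Phi(Y_0)+d\,2^{-k-2}.\tag{3}$$

**Step 2: The error of the minimizer.** Let $\Psi(W)=\frac k{k+1}\sum_i\sigma_i(W)^{1+1/k}$. The inequalities of von Neumann and Young, together with $\|W\|\le1$, give

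$$\Phi(Y)-\langle W,Y\rangle\ge-\Psi(W)\ge-\Psi(W_r)-\beta .$$

We also have $\langle W,Y_0\rangle=\Phi(Y_0)+\Psi(W_r)$, $\langle W,S\rangle\ge-\beta$ and $\langle H,S\rangle=\|H_\perp\|_*$. Since $\Phi$ is convex with $\nabla\Phi(Y)=W+H$, these facts and (2) give

$$\begin{aligned}\Phi(Y')&\ge\Phi(Y)+\langle W+H,\,Y'-Y\rangle\\&\ge\Phi(Y_0)-\tfrac32\beta+\langle H,Y_0\rangle+\tfrac12\|H_\perp\|_*+|\mathcal AH|^2/\lambda .\end{aligned}$$

Now $|\langle H,Y_0\rangle|\le\sqrt r\|H\|_F$. The matrix $H-H_\perp$ has rank at most $2r$ and Frobenius norm at most $\|H\|_F$, so $\|H\|_*\le\|H_\perp\|_*+\sqrt{2r}\|H\|_F$. Together with (3), this yields

$$\tfrac12\|H\|_*+|\mathcal AH|^2/\lambda\le2\sqrt r\,\|H\|_F+\tfrac32\beta+d\,2^{-k-2}.$$

Proposition 6.1(i) with $s=64r$ gives

$$2\sqrt r\,\|H\|_F\le2\sqrt r\,|\mathcal AH|+\tfrac14\|H\|_*\le r\lambda+|\mathcal AH|^2/\lambda+\tfrac14\|H\|_* .$$

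Therefore $\|H\|_*\le4r\lambda+6\beta+d2^{-k}\le\epsilon/2+6\beta$.

**Step 3: Finite time.** By strong convexity, the flow exists for all time, $|\theta^\star|\le|\mathcal AW|/\lambda$, and $|\theta_T-\theta^\star|\le e^{-\lambda T}|\theta^\star|$. Thus

$$\delta:=\|\mathcal A^*\theta_T-Y\|_F\le\|\mathcal A\|^2\sqrt d\,e^{-\lambda T}/\lambda .$$

Step 2 gives $\|Y\|^k=\|W+H\|\le8d$. If $\delta\le1/k$, replacing the $k$ factors one at a time gives

$$\|M(\theta_T)-Y^{[k]}\|_*\le\sqrt d\,k\,(\|Y\|+\delta)^{k-1}\delta\le8e\,k\,d^{3/2}\delta .$$

Since $\|\mathcal A\|=O(d)$, there is a time $T_0=O(\lambda^{-1}\log(d/\epsilon))$ beyond which $\delta\le1/k$ and the right side is at most $\epsilon/2$.

**Step 4: Stability.** For any $W$ and $W'$, let $\Delta_T=\theta_T(W)-\theta_T(W')$. Monotonicity of $\nabla\Phi$ gives

$$\tfrac12\tfrac{d}{dT}|\Delta_T|^2\le-\lambda|\Delta_T|^2+\langle\Delta_T,\mathcal A(W-W')\rangle .$$

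As $\Delta_0=0$, it follows that $|\Delta_T|\le\|\mathcal A\|\,\|W-W'\|_F/\lambda$. Finally, $\|\mathcal A\|/\lambda=O(rd/\epsilon)$. □

### B.4 Lower bounds and consequences

*Proof of Theorem 7.1.* Suppose that $q+rR\le rn-1$.

**Step 1: A family of targets.** Let $\mathcal S$ be the tautological bundle over the Grassmannian of $r$-planes in $\mathbb R^I$. We identify a plane with its orthogonal projection $P$. Consider the pairs $(P,Z)$ with $Z\in\mathbb R^{O\times I}$, $Z=ZP$ and $\|Z\|=1$. Identifying $Z$ with $-Z$ gives the projective bundle $\mathbb P$ of the rank-$rn$ bundle $\operatorname{Hom}(\mathcal S,\mathbb R^O)$. Let $\gamma$ be its tautological line bundle.

Choose a set $O'$ of $n$ outputs disjoint from $O$. Let $W_\pm$ have the block $\pm Z$ on $O\times I$, the block $(P-Z^\top Z)^{1/2}$ on $O'\times I$, and zeros elsewhere. Then $W_\pm^\top W_\pm=P$, so $W_\pm\in X_r$. The three expressions

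$$\varphi(W_+)-\varphi(W_-),\qquad\big(A(W_+)+A(W_-)\big)P,\qquad\big(A(W_+)-A(W_-)\big)P$$

are respectively odd, even and odd in $Z$. They define a continuous section of $\gamma^{\oplus q}\oplus\mathcal S^{\oplus R}\oplus(\mathcal S\otimes\gamma)^{\oplus R}$ over $\mathbb P$.

**Step 2: The section has a zero.** Write $w_i=w_i(\mathcal S)$ and $t=w_1(\gamma)$. The top Stiefel–Whitney class of this bundle is

$$t^q\,w_r^R\,(t^r+w_1t^{r-1}+\dots+w_r)^R .$$

It is a polynomial in $t$ of degree $q+rR\le rn-1$ with leading coefficient $w_r^R$. This coefficient is nonzero because $R\le n-r$ and $w_r^{n-r}\neq0$. Indeed, $n-r$ coordinate functionals give a section of $\mathcal S^{\oplus(n-r)}$ with exactly one zero, which is transverse. By the Leray–Hirsch theorem, $1,t,\dots,t^{rn-1}$ are independent over the mod 2 cohomology of the Grassmannian. The class is therefore nonzero, and the section vanishes somewhere.

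**Step 3: The contradiction.** At a zero, $A(W_\pm)P=0$ and $\varphi(W_+)=\varphi(W_-)$. Hence $\widehat W(W_+)_{O,I}P=\widehat W(W_-)_{O,I}P$. This matrix is at operator distance less than one from both $Z$ and $-Z$, which contradicts $\|Z\|=1$. □

*Proof of Corollary 7.2.* For (i), take $n=\lfloor d/2\rfloor$ and $R=0$. Let $\varphi$ be the vector of parameters, or the vector of wire weights.

For (ii), the same $n$ with $q=0$ forces the width to be at least $n-r+1>d/4$.

For (iii), let $R$ be the width and $\Sigma$ the support, so that there are $2Rd+|\Sigma|$ wires. The claim is clear if $R>d/4$. Otherwise take $n=2\max(R,r)\le d/2$. By averaging, some $n\times n$ block contains at most $|\Sigma|n^2/d^2$ entries of $\Sigma$. Let $\varphi$ list the weights of those entries. Theorem 7.1 gives $|\Sigma|n^2/d^2\ge rn/2$, that is, $|\Sigma|\ge rd^2/(4\max(R,r))$. If $R\le r$, this bound is $d^2/4\ge\frac12d\sqrt{rd}$. If $R>r$, then $2Rd+rd^2/(4R)\ge d\sqrt{2rd}$.

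For (iv), suppose that $R\le n-r$ nodes meet every path from $I$ to $O$. Split each path at the first of these nodes that it visits. This factors $M(\theta)_{O,I}$ as $BA$ with inner dimension $R$ and with $A$ polynomial in $\theta$, which contradicts Theorem 7.1 with $q=0$. Menger's theorem now gives the paths. □

*Proof of Corollary 8.1.* For (i), let $\widehat W=\frac1n\sum_iy_ix_i^\top$, where $y_i=Wx_i+\varsigma z_i$. With probability at least $1-2e^{-d}$, the sample second-moment matrix of $(x,z)$ is within $O(\sqrt{d/n})$ of the identity in operator norm (Vershynin, 2018, Theorem 4.6.1). In that case $\delta:=\|\widehat W-W\|=O((1+\varsigma)\sqrt{d/n})$.

Let $\rho$ be the retraction from the proof of Proposition 3.3. Since $\sigma_{r+1}(\widehat W)\le\delta$, the matrix $\rho(\widehat W)-W$ has operator norm at most $2\delta$. Its rank is at most $2r$, so its Frobenius norm is at most $2\sqrt{2r}\,\delta$. Take $\widehat\theta=\theta(\rho(\widehat W))$.

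For (ii), apply Theorem 5.1 to each of the $2h$ products. □
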